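\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\zz}{\mathbb{Z}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}

\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title[The Lower Tail in the Two-sample Case]{The Lower Tail of the Kolmogorov--Smirnov Statistic in the Two-sample Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inequalities of Dvoretzky--Kiefer--Wolfowitz type bound the probability that the two-sample Kolmogorov--Smirnov statistic $KS_{m,n}$ is large. We ask for the probability that it is small. For all $m,n$ and every possible value $M\leq 1$, we show that $\Pr(KS_{m,n}\leq M)$ is within absolute constant factors of $M^{-1}\exp(-(m+n)I(p,w))$. Here $p=m/(m+n)$, $w$ is the width of the strip to which the event confines a lattice path, and $I$ is one function of two real variables. This gives a lower-tail inequality with Kolmogorov's exponent and a best possible shift of $M$.

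The function $I$ is the binary entropy of $p$ minus a jointly concave function, and we find exactly where it is differentiable. For each $w\geq 2$ it has a corner at every rational $p$, and the derivative of its concave part changes only by jumps. As a by-product, a devil's staircase known for the joint spectral radius of a $2\times2$ Jordan block and its weighted transpose is obtained in every dimension.
\end{abstract}

\maketitle

\section{Introduction}
Let $F_m$ and $G_n$ be the empirical distribution functions of two independent samples, of sizes $m$ and $n$, from one continuous distribution. Put
$$
N:=m+n,\qquad p:=\frac mN,\qquad q:=\frac{N}{\gcd(m,n)},\qquad N_e:=\frac{mn}{N},
$$
so that $q$ is the denominator of $p$ in lowest terms. The Kolmogorov--Smirnov statistics are
$$
D_{m,n}:=\sup_x|(F_m-G_n)(x)|,\qquad KS_{m,n}:=\sqrt{N_e}\,D_{m,n}.
$$
For one sample, the upper tail at $M$ is at most $2\exp(-2M^2)$, by Dvoretzky, Kiefer and Wolfowitz \cite{DKW} and Massart \cite{Massart}. Wei and Dudley \cite{WD} asked when this bound holds for $KS_{m,n}$, and settled the case $m=n$; see also Greene and Wellner \cite{GW}. In their computations the bound is most nearly attained when $n/m$ is a simple fraction such as $1$, $2$ or $3/2$.

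Here we consider the other tail,
$$
Q_{m,n,M}:=\Pr(KS_{m,n}\leq M),
$$
the probability that the two samples agree unusually well. What takes the place of the DKW inequality, and are simple ratios again special? For fixed $M$ and $m,n\to\infty$, $Q_{m,n,M}$ tends to Kolmogorov's distribution function
\begin{equation}\label{kolm}
K(M)=\frac{\sqrt{2\pi}}{M}\sum_{j=1}^\infty\exp\left(-\frac{(2j-1)^2\pi^2}{8M^2}\right).
\end{equation}
This suggests a bound $CM^{-1}\exp(-\pi^2/(8M^2))$, but that is false for every $C$. The right exponent is defined as follows.

A \emph{path} is a sequence of integers $x_0,\dots,x_\ell$ with increments in $\{0,1\}$. For real $0<p<1$, $w\geq1$ and $\theta$, let $Z_\ell(p,w,\theta)$ be the number of paths with $\theta<x_j-jp\leq\theta+w$ for $0\leq j\leq \ell$. It is at least $1$ and has period $1$ in $\theta$. Set
\begin{equation}\label{hdef}
h(p,w):=\lim_{\ell\to\infty}\frac1\ell\int_0^1\ln Z_\ell(p,w,\theta)\,d\theta,
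\qquad I(p,w):=H(p)-h(p,w),
\end{equation}
where $H(p):=-p\ln p-(1-p)\ln(1-p)$. The integral is subadditive in $\ell$, because $Z_{\ell+\ell'}(p,w,\theta)\leq Z_\ell(p,w,\theta)Z_{\ell'}(p,w,\theta+\ell p)$. So the limit exists and equals the infimum over $\ell$.

Every possible value of $KS_{m,n}$ has the form
\begin{equation}\label{grid}
M=c/\sqrt{N_e},\qquad c=k/q,\qquad k\geq\lfloor q/2\rfloor\ \text{ an integer}.
\end{equation}
Our main results are Theorems \ref{main} and \ref{shape} and Corollary \ref{ldp}.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following hold for all $m,n\geq1$ and all $M$ as in $(\ref{grid})$, with $w:=(2k+1)/q$.
\begin{itemize}
\item[$(a)$] We have
$$
\frac{e^{Nh(p,w)}}{2\lfloor c\rfloor+1}\ \leq\ \binom Nm Q_{m,n,M}\ \leq\ e^{Nh(p,w)}.
$$
\item[$(b)$] If $M\leq1$, then
$$
\frac{\sqrt{2\pi}}{3M}\,e^{-NI(p,w)}\ \leq\ Q_{m,n,M}\ \leq\ \frac CM\,e^{-NI(p,w)}.
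$$
\item[$(c)$] If $M\leq 1$, then
$$
Q_{m,n,M}\leq\frac CM\exp\left(-\frac{\pi^2}{8\big(M+\frac12N_e^{-1/2}\big)^2}\right).
$$
If $\frac12$ is replaced by a smaller nonnegative number, no constant $C$ will do.
\item[$(d)$] If $N_e^{-1/6}\leq M\leq1$, then $1/C\leq Q_{m,n,M}/K(M)\leq C$. On the other hand, if $n/m$ is fixed, $MN_e^{1/6}\to0$ and $c\to\infty$, then $Q_{m,n,M}/K(M)\to\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
For $m=n$, $Q_{m,n,M}$ is given exactly by the formula of Gnedenko and Korolyuk \cite{GK}. For random walks in strips of growing width, the Brownian exponent in (\ref{kolm}) is known to give the logarithmic asymptotics, by Chung \cite{Chung} and Mogul'skii \cite{Mog}. For a fixed ratio and a fixed width it is routine that the exponential rate is a Perron root. What Theorem \ref{main} adds is the order of the probability itself, with no restriction on $m$, $n$, their ratio or their greatest common divisor. We have not computed a numerical value for $C$.
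\end{remark}

To describe $h$, consider the closed strips
$$
\Sigma_\theta:=\{(j,x)\in\rr^2:\ \theta\leq x-jp\leq\theta+w\},
$$
and call $j$ the \emph{time}. Say that $(p,w)$ is \emph{resonant} if some $\Sigma_\theta$ has two distinct points of $\zz^2$ on its boundary, at times $j\leq j'$, and contains at least two points of $\zz^2$ at each of the times $j,\dots,j'$. For $w\geq2$ the last condition is automatic. Resonance then means just that $p$ is rational or $w\in\zz+p\zz$.

\begin{theorem}\label{shape}
The function $h$ has the following properties.
\begin{itemize}
\item[$(a)$] It is continuous and jointly concave on $(0,1)\times[1,\infty)$, with $h(p,1)=0$ and $h(p,w)=h(1-p,w)$.
\item[$(b)$] For $w>1$, it is differentiable at $(p,w)$ if and only if $(p,w)$ is not resonant.
\item[$(c)$] On every line segment in $(0,1)\times(1,\infty)$, its second derivative in the sense of distributions is a purely atomic measure.
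\item[$(d)$] Let $w\geq2$, and let $\kappa(p,w)$ be the left derivative of $h(\cdot,w)$ at $p$ minus the right derivative. Let $i_0$ be the least integer $i\geq1$ for which one of $ip$, $w+ip$, $w-ip$ is an integer. Then
$$
C_1^{-1}4^{-i_0}\leq\kappa(p,w)\leq C_1e^{-i_0/C_1},
$$
where $C_1$ depends only on an upper bound for $w/\min(p,1-p)$. If there is no such $i$, then $\kappa(p,w)=0$.
\end{itemize}
\end{theorem}

Thus for $w\geq 2$ there is a corner at every rational $p$. For integer $w$, the number $i_0$ is the denominator of $p$, so the corners shrink exponentially as the ratio of the sample sizes becomes more complicated.

\begin{corollary}\label{ldp}
Fix $c_*\geq1/2$.
\begin{itemize}
\item[$(a)$] If $m,n\to\infty$ with $m/N\to p_*\in(0,1)$ and $q\to\infty$, then
$$
\frac1N\ln\Pr\left(D_{m,n}\leq c_*\Big(\frac1m+\frac1n\Big)\right)\to-I(p_*,2c_*).
$$
If instead $m/N=p_*$ throughout, the limit is $-I(p_*,(2\lfloor c_*q\rfloor+1)/q)$.
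\item[$(b)$] If $c_*\geq1$, then $I(\cdot,2c_*)$ has a strict local minimum at $1/2$. If also $c_*$ is rational, all its local minima are at rational points.
\end{itemize}
\end{corollary}

\begin{remark}
Formal substitution in (\ref{kolm}) gives the exponent $\pi^2p(1-p)/(8c_*^2)$, which is smooth and has its \emph{maximum} at $p=1/2$. For fixed $M$, the arithmetic of the sample sizes affects only a correction term, as in the oscillations found by Hodges \cite{Hodges} and discussed in \cite{WD}. In the lower tail it affects the exponential rate.
\end{remark}

\begin{remark}
The single width $w=2$ has been studied in another setting. The function $h(\cdot,2)$ is the growth rate of Sturmian products of $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and its transpose. Hare, Morris, Sidorov and Theys \cite{HMST} proved that this rate is concave. The results of Morris and Sidorov \cite{MS} show that its corners are exactly at the rationals, that they are exponentially small, and that they account for the whole variation of the derivative. Those papers work with $2\times2$ matrices and the combinatorics of balanced words. Our method is different and treats all real widths together. In Subsection \ref{matrices} it gives the corresponding result for matrices of every size.
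\end{remark}

Theorem \ref{main} is proved in Section \ref{mainsec}, and Theorem \ref{shape} and Corollary \ref{ldp} in Section \ref{ratiosec}. Appendix A gives some explicit values. No proof depends on machine computation.

\section{Proof of Theorem \ref{main}}\label{mainsec}

We use the classical representation of the pooled sample by a lattice path, as in \cite{GK,Hodges}. Repeated reflection is not available for general $m$ and $n$. In its place we use the exchange of two paths after they meet, an idea of Karlin and McGregor \cite{KM}, and the following special case of the four functions theorem \cite{AD}.

\begin{proposition}[Daykin's inequality]\label{daykin}
If $\mathcal A$ and $\mathcal B$ are finite subsets of a distributive lattice, then $|\mathcal A|\,|\mathcal B|\leq|\mathcal A\vee\mathcal B|\,|\mathcal A\wedge\mathcal B|$. Here $\mathcal A\vee\mathcal B:=\{a\vee b: a\in\mathcal A,\ b\in\mathcal B\}$, and likewise for $\wedge$.
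\end{proposition}

Paths of a given length form a distributive lattice under pointwise maximum and minimum. Also, two paths cannot change their order without meeting.

Let $X_j$ be the number of members of the first sample among the $j$ smallest observations. Then $X$ is uniformly distributed over the $\binom Nm$ paths from $X_0=0$ to $X_N=m$, and
$$
N_eD_{m,n}=\max_j|X_j-jp|.
$$
The numbers $X_j-jp$ lie in $q^{-1}\zz$ and visit all of its classes modulo $1$. This gives (\ref{grid}). Note that (\ref{grid}) implies $c\geq1/3$ and $w\geq1$.

\begin{notation}
Let $E:=q^{-1}\zz\cap[-c,c]$, a set of $qw$ points. A \emph{walk} is a sequence with steps $1-p$ or $-p$. For $s,s'\in E$ let $T(s,s'):=1$ if $s'-s\in\{1-p,-p\}$, and $T(s,s'):=0$ otherwise. Since $Np$ is an integer, $T^N$ preserves the classes modulo $1$. Let $A$ be its restriction to $E\cap\zz$. Write $\rho(\cdot)$ for spectral radius.
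\end{notation}

With this notation,
\begin{equation}\label{count}
\binom NmQ_{m,n,M}=A(0,0).
\end{equation}
We first compare $A(0,0)$ with $\rho(A)$, which gives part (a). We then bound $\rho(T)$ in Lemma \ref{sine}, and gain a factor of order $1/c$ in the upper bound in Lemma \ref{harnack}.

\begin{lemma}\label{perron}
Uniformly in $\theta$, $\ell^{-1}\ln Z_\ell(p,w,\theta)\to\ln\rho(T)=h(p,w)$. This holds for any $w\geq1$ in $q^{-1}\zz$, if $E$ is taken to be $qw$ consecutive points of $q^{-1}\zz$. Moreover $\rho(A)=\rho(T)^N$.
\end{lemma}

\begin{proof}
For a class $\Gamma$ modulo $1$, let $n_\ell(\Gamma)$ be the number of $\ell$-step walks in $E$ starting in $\Gamma$. Since $w\geq1$, every walk in $E$ can be continued, so $n_\ell(\Gamma)$ is nondecreasing in $\ell$. Removing the first step shows that $n_{\ell+1}(\Gamma)\leq2n_\ell(\Gamma-p)$. Subtracting $p$ permutes the $q$ classes cyclically, so $n_\ell(\Gamma')\leq2^qn_\ell(\Gamma)$ for all $\Gamma,\Gamma'$.

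The sum of $n_\ell(\Gamma)$ over $\Gamma$ is the sum of the entries of $T^\ell$. Hence $n_\ell(\Gamma)^{1/\ell}\to\rho(T)$ for every $\Gamma$. Each $Z_\ell(p,w,\theta)$ is one of the $n_\ell(\Gamma)$, because $q^{-1}\zz\cap(\theta,\theta+w]$ is a translate of $E$. Finally, the sum of the entries of $A^j$ is $n_{jN}(\zz)$.
\end{proof}

\begin{lemma}\label{trace}
We have $A(0,0)\leq\rho(A)\leq\tr A\leq(2\lfloor c\rfloor+1)A(0,0)$.
\end{lemma}

\begin{proof}
The first inequality holds for any nonnegative matrix.

If $x<x'$ and $y>y'$, a walk from $x$ to $y$ must meet a walk from $x'$ to $y'$. Exchanging them after their first meeting gives
$$
A(x,y)A(x',y')\leq A(x,y')A(x',y).
$$
Using this repeatedly to sort the endpoints, we get
$$
A(x_1,x_2)A(x_2,x_3)\cdots A(x_j,x_1)\leq A(x_1,x_1)\cdots A(x_j,x_j).
$$
Summation gives $\tr A^j\leq(\tr A)^j$. Since $\rho(A)=\limsup_j(\tr A^j)^{1/j}$, the second inequality follows.

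Now let $0\leq x\leq c$ be an integer. Among $N$-step walks, let $\mathcal A$ consist of those from $0$ to $0$ in $[-c-x,c-x]$, and $\mathcal B$ of those from $-x$ to $-x$ in $[-c,c]$. Then $|\mathcal A|=A(x,x)$ by translation, and $|\mathcal B|=A(x,x)$ by the reversal $s_j\mapsto-s_{N-j}$. Members of $\mathcal A\vee\mathcal B$ go from $0$ to $0$ in $[-c,c]$. Members of $\mathcal A\wedge\mathcal B$ go from $-x$ to $-x$ in $[-c-x,c-x]$. So each of these two sets has at most $A(0,0)$ members, and Proposition \ref{daykin} gives $A(x,x)\leq A(0,0)$. Since $A(-x,-x)=A(x,x)$, the last inequality follows.
\end{proof}

Lemmas \ref{perron} and \ref{trace} and (\ref{count}) prove Theorem \ref{main}(a).

\begin{notation}
For $v>1$ and $\lambda:=\pi/v$, let
$$
\Lambda(v):=\frac{\sin\lambda}{(\sin \lambda p)^p(\sin\lambda(1-p))^{1-p}},\qquad J(v):=H(p)-\ln\Lambda(v).
$$
\end{notation}

From $-\ln((\sin z)/z)=\sum_{j\geq1}\zeta(2j)(z/\pi)^{2j}/j$ we get
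$$
J(v)=\sum_{j=1}^\infty\frac{\zeta(2j)}{jv^{2j}}\left(1-p^{2j+1}-(1-p)^{2j+1}\right).
$$
The last factor is the probability that $2j+1$ tosses of a $p$-coin are not all alike. It equals $3p(1-p)$ for $j=1$ and is always at most $4jp(1-p)$. So $J$ is decreasing, and
\begin{equation}\label{Jbounds}
\frac{\pi^2N_e}{2v^2}\leq NJ(v)\leq\frac{\pi^2N_e}{2v^2}+\frac{6N_e}{v^4},
\end{equation}
where the first inequality holds for $v>1$ and the second for $v\geq2$.

\begin{lemma}\label{sine}
We have $J(2c+1)\leq I(p,w)\leq J(2c+2/q)$. For $m=n$ the two bounds coincide.
\end{lemma}

\begin{proof}
Define $\mu$ by $e^\mu=\sin(\lambda p)/\sin(\lambda(1-p))$. Then $e^{-(\mu+i\lambda)p}+e^{(\mu+i\lambda)(1-p)}$ is real and equals $\Lambda(v)$. So for any $s_0$, the function $f(s):=e^{\mu s}\cos\lambda(s-s_0)$ satisfies
$$
f(s-p)+f(s+1-p)=\Lambda(v)f(s),\qquad s\in\rr.
$$
First take $v=2c+1$ and $s_0=\frac12-p$. Then $f>0$ on $E$ and $f\geq0$ on $[-c-p,c+1-p]$. Thus $Tf\leq\Lambda(v)f$ on $E$, and $\rho(T)\leq\Lambda(v)$.

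Next take $v=2c+2/q>1$ and $s_0=0$. Again $f>0$ on $E$. A point $s\notin E$ reached from $E$ in one step has $v/2\leq|s|\leq c+1\leq 3v/2$, so $f(s)\leq0$. Thus $Tf\geq\Lambda(v)f$ on $E$, and $\rho(T)\geq\Lambda(v)$.

Now apply Lemma \ref{perron}. For $m=n$ we have $q=2$.
\end{proof}

Let $S_j$ be the random walk with independent steps equal to $1-p$ with probability $p$ and to $-p$ otherwise. Let $\tau$ be its exit time from $[-c,c]$, and let $P$ be its transition matrix restricted to $E$. Then
$$
P(s,s')=e^{-H(p)}\big(p/(1-p)\big)^{s'-s}\,T(s,s'),
$$
so $\rho(P)=e^{-I(p,w)}$ and $P^N(0,0)=e^{-NH(p)}A(0,0)$. Put
$$
t:=\left\lceil \frac{4(c+1)^2}{p(1-p)}\right\rceil.
$$

\begin{lemma}\label{harnack}
There are absolute constants $c_0\geq1$ and $\varepsilon>0$ such that for $c\geq c_0$:
\begin{itemize}
\item[$(a)$] For every starting point $s\in E$ and either sign,
$$
\Pr\nolimits_s(\pm S_{2t}\geq c/2,\ \tau>2t)\geq\varepsilon\Pr\nolimits_s(\tau>2t).
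$$
\item[$(b)$] If $N\geq2t$, then $P^N(0,0)\leq 2\varepsilon^{-2}c^{-1}e^{-NI(p,w)}$.
\end{itemize}
\end{lemma}

\begin{proof}
For part (a) we may assume $s\leq0$, replacing $S$ by $-S$ and $p$ by $1-p$ if necessary. Let $\nu\geq0$ be the first time that $S_j\notin[-c,0)$, and let $r:=\Pr_s(S_\nu\geq0)$. We have $|S_\nu-s|\leq c+1$ and $\mathbb E(S_\nu-s)=0$. By Wald's identity,
$$
p(1-p)\,\mathbb E\nu=\mathbb E(S_\nu-s)^2\leq2(c+1)\,\mathbb E(S_\nu-s)^+\leq2(c+1)^2r.
$$
Hence $\Pr_s(\nu>t)\leq r/2$. It follows that
\begin{equation}\label{reach}
\Pr\nolimits_s(\tau>2t)\leq 3r/2,\qquad\Pr\nolimits_s(\nu\leq t,\ 0\leq S_\nu<1)\geq r/2.
\end{equation}

Let $c\to\infty$, with $p$ varying arbitrarily. The steps are bounded by $1$ and $tp(1-p)/c^2\to4$. By the invariance principle for triangular arrays under Lindeberg's condition \cite{Prokhorov}, $(S_{\lfloor ut\rfloor}-S_0)/c$, $0\leq u\leq2$, converges in law to twice a Brownian motion. So there are absolute $c_0$ and $\varepsilon$ with the following property. For $c\geq c_0$, either sign and any start in $[0,1)$, with probability at least $3\varepsilon$ the walk stays in $[-c,c]$ for $2t$ steps and has $\pm S_j\geq c/2$ for all $t\leq j\leq2t$. Applying this at time $\nu$ and using (\ref{reach}) proves (a).

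For part (b), fix $s\in E$ and let $g(y):=P^{2t}(s,y)$ for $y\in\zz$, with $g=0$ outside $E$. Either $g\equiv0$ or $\sum_yg(y)=\Pr_s(\tau>2t)>0$. The sequence $g$ is log-concave without internal zeros, since that property is preserved by convolution with a Bernoulli law and by restriction to an interval. So $g(y)g(i)\geq g(0)g(y+i)$ for $y,i\geq0$. Summing over $i$ and using (a) gives $g(y)\geq\varepsilon g(0)$ for $0\leq y\leq c/2$. The same holds for $-c/2\leq y\leq 0$.

Since $P(s,s')=P(-s',-s)$ and $N\geq2t$, we get for all integers $x,y$ in $[-c/2,c/2]$
$$
P^N(x,y)\geq\varepsilon P^N(x,0)=\varepsilon P^N(0,-x)\geq\varepsilon^2P^N(0,0).
$$
There are at least $c/2$ such integers. So $\rho(P)^N\geq(c/2)\varepsilon^2P^N(0,0)$, proving (b).
\end{proof}

\begin{proof}[Proof of Theorem $\ref{main}(b)$--$(d)$]
Write $Q:=Q_{m,n,M}$ and $I:=I(p,w)$. Stirling's formula with error bounds gives
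$$
\frac{e^{NH(p)}}{3\sqrt{N_e}}\leq\binom Nm\leq\frac{e^{NH(p)}}{\sqrt{2\pi N_e}}.
$$
Since $c\geq1/3$, we have $2\lfloor c\rfloor+1\leq3c=3M\sqrt{N_e}$. So part (a) gives the lower bound in (b).

For the upper bound there are three cases. If $c<c_0$, part (a) gives $Q\leq3\sqrt{N_e}\,e^{-NI}\leq3c_0M^{-1}e^{-NI}$. If $c\geq c_0$ and $N\geq2t$, Lemma \ref{harnack}(b) gives
$$
Q\leq3\sqrt{N_e}\,P^N(0,0)\leq6\varepsilon^{-2}M^{-1}e^{-NI}.
$$
If $c\geq c_0$ and $N<2t$, then $N_e\leq33c^2$. By Lemma \ref{sine} and (\ref{Jbounds}), $NI\leq NJ(2c)<54$, so $Q\leq1\leq e^{54}M^{-1}e^{-NI}$ for $M\leq1$. This proves (b).

Lemma \ref{sine} and (\ref{Jbounds}) also give
\begin{equation}\label{NI}
\frac{\pi^2N_e}{8(c+1/2)^2}\leq NI\leq\frac{\pi^2N_e}{8(c+1/q)^2}+\frac{3N_e}{8c^4},
\end{equation}
the second inequality for $c\geq1$. The first inequality and (b) give the bound in (c). To see that it is sharp, let $0\leq\gamma<1/2$ and $m=n$. Fix an integer $c$ so large that
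$$
\frac{\pi^2}{8(c+1/2)^2}+\frac3{8c^4}<\frac{\pi^2}{8(c+\gamma)^2}.
$$
By the lower bound in (b), $Q$ exceeds the bound in (c), with $\gamma$ in place of $\frac12$, by a factor growing exponentially in $n$.

For (d), note that for $M\leq1$, $K(M)$ is within constant factors of the first term of (\ref{kolm}), whose exponent is $-\pi^2N_e/(8c^2)$. If $N_e^{-1/6}\leq M\leq1$, then $c^3\geq N_e\geq1$, and (\ref{NI}) shows that $NI-\pi^2N_e/(8c^2)$ is bounded. If $q$ is fixed and $c\to\infty$, then (\ref{NI}) gives
$$
\frac{\pi^2N_e}{8c^2}-NI\geq\left(\frac{\pi^2}{4q}+o(1)\right)\frac{N_e}{c^3},
$$
which tends to infinity when $MN_e^{1/6}\to0$. Both assertions now follow from (b).
\end{proof}

\section{Treatment of the dependence on $p$ and $w$}\label{ratiosec}

We show that the logarithm of the number of paths between two boundaries is a supermodular function of the boundaries. The integral in (\ref{hdef}) is then its Lov\'asz extension \cite{Lovasz}, which is concave. Hajek \cite{Hajek} used an extension of this kind to prove the optimality of Sturmian sequences in queueing. To find the corners we need a quantitative form of both steps, so we prove them in full.

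\subsection{Corridors and second differences}

\begin{notation}
Fix $\ell\geq1$. A \emph{corridor} is a pair $z=(a,b)$ of paths with $a_j<b_j$ for $0\leq j\leq\ell$. Its \emph{sites} are the points $(j,x)\in\zz^2$ with $a_j<x\leq b_j$. Let $F(z)$ be the logarithm of the number of paths $x_0,\dots,x_\ell$ lying in the corridor. We use $e$ to denote one of the $2\ell+2$ coordinates of $z$, and also the corresponding unit vector. If $e\neq e'$ and all four arguments are corridors, put
$$
\Delta_{e,e'}F(z):=F(z+e+e')-F(z+e)-F(z+e')+F(z).
$$
\end{notation}

Raising $a_j$ deletes the lowest site at time $j$, and raising $b_j$ adds a new highest site. So one of these four corridors contains the other three. We call it the \emph{large} corridor.

For any path $x$, the path $(x\vee(a+1))\wedge b$ lies in the corridor and agrees with $x$ wherever $x$ does so. Thus any piece of a path in a corridor extends in both directions. Also, two sites that can be joined by a path can be joined within the corridor.

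\begin{lemma}\label{mixing}
Suppose all sites of a corridor lie in some $\Sigma_\theta$. Let $R\geq w/\min(p,1-p)$ be an integer and let $\eta:=4^{-R}/R$. Let $X$ be a uniformly random path in the corridor.
\begin{itemize}
\item[$(a)$] Each site lies on $X$ with probability at least $\eta$.
\item[$(b)$] Given $X_0,\dots,X_j$, each continuation in the corridor by $i$ steps has probability at least $2^{-R-i}$.
\item[$(c)$] Given $X_0,\dots,X_j$, each site at time $j+R\leq\ell$ lies on $X$ with probability at least $\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
There are at most $w+1\leq R$ sites at each time. If $(j,x)$ and $(j+R,x')$ are sites, then $x'-x\in[Rp-w,Rp+w]\subset[0,R]$, so they can be joined.

Let $V_j(x)$ be the number of continuations from the site $(j,x)$ to time $\ell$. If $j+R>\ell$, it lies between $1$ and $2^R$. Otherwise it lies between $\sum_yV_{j+R}(y)$ and $2^R$ times that sum. In both cases $V_j(x)\leq2^RV_j(x')$ for any two sites at time $j$. The same holds for continuations back to time $0$. So the probabilities of two sites at the same time differ by a factor of at most $4^R$, which gives (a).

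The probability in (b) has the form $V_{j+i}(y)/V_j(x)$, and $V_j(x)\leq2^i\max V_{j+i}\leq 2^{R+i}V_{j+i}(y)$. Part (c) follows from (b) with $i=R$.
\end{proof}

\begin{lemma}\label{second}
Let $e,e'$ be coordinates at times $j$ and $j+i$, where $i\geq0$. Let $\Delta:=\Delta_{e,e'}F(z)$, and let $\cC$ be the large corridor.
\begin{itemize}
\item[$(a)$] We have $\Delta\geq0$. If $\cC$ has only one site at some time in $[j,j+i]$, then $\Delta=0$.
\item[$(b)$] If $\cC$ is as in Lemma $\ref{mixing}$, then $\Delta\leq C_2e^{-i/C_2}$, where $C_2$ depends only on $R$.
\item[$(c)$] If in addition $\cC$ has at least two sites at each time in $[j,j+i]$, then $\Delta\geq C_2^{-1}4^{-i}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u,u'$ be the sites of $\cC$ governed by $e,e'$. Let $U(x),U'(x)$ be the indicators that a path $x$ passes through them. Let $X,Y$ be independent uniform paths in $\cC$, and put
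$$
r_1:=\Pr(U(X)=U'(X)=0),\qquad r_2:=\Pr(U(X)=0)\Pr(U'(X)=0).
$$
Then $\Delta=\sigma\ln(r_1/r_2)$, where $\sigma=1$ if $u,u'$ are both lowest or both highest sites, and $\sigma=-1$ otherwise. Also
$$
r_1-r_2=\operatorname{Cov}(U(X),U'(X))=\tfrac12\,\mathbb E\big[(U(X)-U(Y))(U'(X)-U'(Y))\big].
$$
If $X$ and $Y$ meet during $[j,j+i]$, exchange them after their first meeting in that interval. This involution preserves the first factor and changes the sign of the second. So such pairs contribute nothing.

Otherwise one path is strictly below the other throughout $[j,j+i]$. If $X$ is the lower one, then $U(X)-U(Y)\geq0$ when $u$ is a lowest site, and $U(X)-U(Y)\leq0$ when $u$ is a highest site. The same holds for $u'$. Therefore $\sigma(r_1-r_2)=r_3$, where
$$
r_3:=\Pr\big(X<Y\text{ on }[j,j+i],\text{ and each of }u,u'\text{ lies on }X\text{ or }Y\big).
$$
This proves (a).

Under the hypothesis of (b), both $r_1$ and $r_2$ lie in $[\eta^2,1]$. This follows from Lemma \ref{mixing}(a), applied to $\cC$ and to $\cC$ with $u$ deleted, since deleting $u$ and $u'$ leaves a site at every time. So $r_3\leq\Delta\leq\eta^{-2}r_3$. By Lemma \ref{mixing}(c), $r_3\leq(1-\eta)^{\lfloor i/R\rfloor}$, proving (b).

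For (c), the event defining $r_3$ occurs if, on $[j,j+i]$, $X$ follows the lowest path of $\cC$ and $Y$ the highest. So $r_3\geq(\eta2^{-R-i})^2$ by Lemma \ref{mixing}(a) and (b).
\end{proof}

\subsection{Real boundaries}
Let $\Omega$ be the convex set of all $\xi=(\alpha,\beta)\in\rr^{2\ell+2}$ such that $\alpha$ and $\beta$ have increments in $[0,1]$ and $\beta_j-\alpha_j\geq1$ for all $j$. For $\xi\in\Omega$ and real $\theta$, the vector $\lfloor\xi+\theta\rfloor$, formed coordinatewise, is a corridor. Define
$$
\Phi(\xi):=\int_0^1F(\lfloor\xi+\theta\rfloor)\,d\theta.
$$
The integrand has period $1$. The function $\Phi$ equals $F$ at integer points, and it is continuous on $\Omega$ by bounded convergence. Call two distinct coordinates $e,e'$ \emph{tied} if $\xi_e-\xi_{e'}\in\zz$.

\begin{lemma}\label{kink}
Let $\xi$ be an interior point of $\Omega$ and let $v\in\rr^{2\ell+2}$. Near $t=0$, the function $\Phi(\xi+tv)$ is linear on each side of $0$. Its left derivative at $0$ minus its right derivative is
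\begin{equation}\label{kinksum}
\sum_{\{e,e'\}\text{ tied}}|v_e-v_{e'}|\,\Delta_{e,e'}F(z_{e,e'}).
\end{equation}
Here, if $\xi_e+\theta\in\zz$, the four corridors in the term for $\{e,e'\}$ can be taken to be floors of points arbitrarily close to $\xi+\theta$. Consequently $\Phi$ is concave on $\Omega$.
\end{lemma}

\begin{proof}
The set $G:=\{e:\xi_e+\theta\in\zz\}$ is nonempty for only finitely many $\theta$ modulo $1$. Fix such a $\theta$, and let $z$ be the value of $\lfloor\xi+\theta'\rfloor$ for $\theta'$ just below $\theta$. Raising any subset of the coordinates of $z$ in $G$ gives the floor of points arbitrarily close to $\xi+\theta$. This is a corridor, because $\xi+\theta$ is interior.

For small $t$, as $\theta'$ increases, the coordinate $e\in G$ of $\lfloor\xi+tv+\theta'\rfloor$ is raised at $\theta'=\theta-tv_e$. So the coordinates are raised in decreasing order of $v_e$ if $t>0$, and in increasing order if $t<0$. In both cases list coordinates with equal $v_e$ in one fixed order, with those of $b$ before those of $a$. Let $d_e$ be the increment of $F$ when $e$ is raised. Then a neighborhood of $\theta$ contributes exactly $t\sum_{e\in G}v_ed_e$ to $\Phi(\xi+tv)-\Phi(\xi)$. This proves linearity on each side.

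We can pass from the decreasing order to the increasing order by adjacent transpositions, exchanging each pair with $v_e\neq v_{e'}$ once and no other pair. Suppose $v_e>v_{e'}$, and the consecutive entries $e,e'$ are exchanged. Let $z_{e,e'}$ be the corridor reached just before them. Then $d_e$ increases by $\Delta_{e,e'}F(z_{e,e'})$, $d_{e'}$ decreases by the same amount, and the other increments do not change. Summing over transpositions and over $\theta$ gives (\ref{kinksum}).

By Lemma \ref{second}(a) the sum is nonnegative. So $\Phi$ is concave on every segment in the interior of $\Omega$, and on $\Omega$ by continuity.
\end{proof}

\subsection{Proof of Theorem \ref{shape}}
Take $\alpha_j=jp$ and $\beta_j=jp+w$. Then $\Phi(\xi)$ is the integral in (\ref{hdef}). Write $h_\ell(p,w):=\Phi(\xi)/\ell$.

\emph{Part $(a)$.} Since $\xi$ is linear in $(p,w)$, each $h_\ell$ is concave, and so is $h$. For $w=1$ there is just one path, so $h(p,1)=0$. Concavity gives continuity for $w>1$. At $w=1$, continuity holds because $h=\inf_\ell h_\ell$ is nonnegative and upper semicontinuous. The symmetry comes from the map $x_j\mapsto j-x_j$; for each $\ell$, which side of the strip is open matters for only finitely many $\theta$ modulo $1$.

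From now on let $w>1$. If $(p,w)$ moves in a direction $(p',w')$, then $v$ has coordinates $jp'$ and $jp'+w'$. Tied pairs correspond to pairs of lattice points on the boundary of a strip $\Sigma_\theta$. By Lemma \ref{kink}, the corridors in (\ref{kinksum}) lie in that strip and contain all the lattice points of its interior. For a pair whose times differ by $i$, the possibilities are as follows.
$$
\begin{array}{lll}
\text{position}&\text{tied if and only if}\qquad&|v_e-v_{e'}|\\ \hline
\text{same side}&ip\in\zz&i|p'|\\
\text{opposite sides}\qquad&w\pm ip\in\zz&|w'\pm ip'|
\end{array}
$$
The sign is $+$ when the upper point is the later one.

\emph{Part $(c)$.} Parametrize an open segment whose closure is a compact subset of $(0,1)\times(1,\infty)$. One value of $R$ in Lemma \ref{mixing} serves for the whole segment. On it, let $\mu_\ell:=-h_\ell''$ and $\mu:=-h''$ as measures. Pointwise convergence of concave functions implies that $\mu_\ell\to\mu$ vaguely.

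By (\ref{kinksum}), $\mu_\ell=\sum_{i\geq0}\mu_{\ell,i}$, where $\mu_{\ell,i}$ collects the pairs whose times differ by $i$. There are at most $4(\ell+1)$ such pairs. If one of $ip$, $w+ip$, $w-ip$ is constant on the segment, its pairs have weight $|v_e-v_{e'}|=0$. Otherwise it is an integer at $O(i+1)$ points of the segment. So $\mu_{\ell,i}$ is supported on a set of $O(i+1)$ points that does not depend on $\ell$. By Lemma \ref{second}(b), its total mass is $O((i+1)^2e^{-i/C_2})$, uniformly in $\ell$.

These bounds are summable in $i$. By a diagonal argument, every subsequence of $(\mu_\ell)$ therefore has a further subsequence converging in total variation, necessarily to $\mu$. Thus $\mu_\ell\to\mu$ in total variation, and $\mu$ is purely atomic. This proves (c). It also shows that the jump in the derivative of $h$, at any point and in any direction, is
\begin{equation}\label{limitkink}
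\lim_{\ell\to\infty}\frac1\ell\sum_{\{e,e'\}\text{ tied}}|v_e-v_{e'}|\,\Delta_{e,e'}F(z_{e,e'}).
\end{equation}

\emph{Part $(b)$.} If $(p,w)$ is not resonant, every term in (\ref{limitkink}) is zero by Lemma \ref{second}(a). Then both partial derivatives exist, which for a concave function implies differentiability.

If $(p,w)$ is resonant, choose two boundary points as in the definition, with $i=j'-j$ as small as possible. By minimality there is no other lattice point on the boundary at the times $j,\dots,j'$. The same is true of every translate of this configuration in time, and these translates give $\ell+1-i$ tied pairs. For each of them, the large corridor contains the two boundary points and all interior lattice points. So it has at least two sites at each time from the first point to the second, and Lemma \ref{second}(c) applies. Take the direction $(1,0)$ if $i>0$, and $(0,1)$ if $i=0$. Then (\ref{limitkink}) is at least $C_2^{-1}4^{-i}>0$, so $h$ is not differentiable at $(p,w)$.

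\emph{Part $(d)$.} Take the direction $(1,0)$. A pair whose times differ by $i$ has weight $i$, so only $i\geq i_0$ contributes to (\ref{limitkink}). If $i_0$ does not exist, nothing contributes. Otherwise Lemma \ref{second}(b) gives $\kappa(p,w)\leq\sum_{i\geq i_0}4iC_2e^{-i/C_2}$, which implies the upper bound.

For the lower bound, we check that all the corridors in (\ref{kinksum}) have at least two sites at each time. If $w>2$, the interior of the strip already has two lattice points at each time. If $w=2$, the coordinates $a_j$ and $b_j$ are tied and have equal $v_e$. In every order used in the proof of Lemma \ref{kink}, $b_j$ is then raised before $a_j$, so $b_j-a_j\geq2$ throughout. At least $\ell+1-i_0$ tied pairs have times differing by $i_0$. So Lemma \ref{second}(c) gives $\kappa(p,w)\geq C_2^{-1}4^{-i_0}$. \qed

\subsection{Proof of Corollary \ref{ldp}}
The event in part (a) is $\max_j|X_j-jp|\leq k/q$ with $k=\lfloor c_*q\rfloor\geq\lfloor q/2\rfloor$. By Theorem \ref{main}(a), the logarithm of its probability is
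$$
-NI\big(m/N,(2k+1)/q\big)+O(\ln N).
$$
Both limits follow from the continuity of $I$.

For part (b), put $w=2c_*\geq2$. Since $H'(1/2)=0$ and $h$ is symmetric, the left and right derivatives of $I(\cdot,w)$ at $1/2$ are $-\kappa(1/2,w)/2$ and $\kappa(1/2,w)/2$. By Theorem \ref{shape}(d), there is a strict local minimum at $1/2$.

Now let $w$ be rational with denominator $s$, and suppose $I(\cdot,w)$ has a local minimum at an irrational $p$. By Theorem \ref{shape}(d), all corners are at rationals, and a corner at a fraction with denominator $d$ has $i_0\geq d/s$. In particular $I(\cdot,w)$ is differentiable at $p$, with derivative $0$.

Distinct fractions with denominators at most $D$ are at least $D^{-2}$ apart. So on one side of $p$, the adjacent open interval of length $t:=1/(2D^2)$ contains none of them. For large $D$, Theorem \ref{shape}(c) and (d) show that the derivative of $h(\cdot,w)$ varies over this interval by at most
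$$
\delta_D:=\sum_{d>D}d\,C_1e^{-d/(sC_1)}.
$$
Since $H''\leq-4$, the value of $I(\cdot,w)$ at the far end of the interval is at most $I(p,w)-2t^2+t\delta_D$. As $\delta_D$ is exponentially small, this is less than $I(p,w)$ for all large $D$, a contradiction. \qed

\subsection{Products of Jordan blocks}\label{matrices}
Let $B_0$ be the $r\times r$ matrix with ones on the diagonal and just above it, and zeros elsewhere. Let $B_1$ be its transpose. For a word $\omega\in\{0,1\}^d$, put $B_\omega:=B_{\omega_1}\cdots B_{\omega_d}$.

By a theorem of Berger and Wang \cite{BW}, the joint spectral radius of a finite set of matrices is the supremum of $\rho(B)^{1/d}$ over all $d\geq1$ and all products $B$ of $d$ of its members. Bousch and Mairesse \cite{BM} found the first examples where the supremum is not attained. For $r=2$ the next theorem, and more, is in \cite{HMST,MS}, which build on \cite{BTV}.

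Counting paths by their endpoints shows that $0\leq h(p,w)\leq H(p)$. So $h(\cdot,r)$ extends continuously to $[0,1]$, with value $0$ at both ends.

\begin{theorem}
Let $r\geq2$ be an integer.
\begin{itemize}
\item[$(a)$] If $\omega\in\{0,1\}^d$ has proportion $p$ of ones, then $\rho(B_\omega)\leq e^{dh(p,r)}$. Equality holds for $\omega_j=\lfloor jp\rfloor-\lfloor(j-1)p\rfloor$.
\item[$(b)$] For real $y$, the logarithm of the joint spectral radius of $\{B_0,e^yB_1\}$ is $\max_{0\leq p\leq1}\,[h(p,r)+py]$. The maximum is attained at a unique point $p(y)$.
\item[$(c)$] The function $p(y)$ takes each rational value in $(0,1)$ on an interval of positive length, and it is rational for almost every $y$. It takes each irrational value in $(0,1)$ at exactly one $y$, and for that $y$ no finite product attains the joint spectral radius.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is clear for $p=0$ or $1$. Otherwise extend $\omega$ periodically. For $0\leq s<d$ let $a^{(s)}_j:=\omega_{s+1}+\dots+\omega_{s+j}$. Following the coordinate $x_j-a^{(s)}_j\in\{1,\dots,r\}$, we see that the number of paths in the corridor $(a^{(s)},a^{(s)}+r)$ is the sum of the entries of $B_{\omega_{s+1}}\cdots B_{\omega_{s+\ell}}$. The average of $a_j^{(s)}$ over $s$ is $jp$. By the concavity of $\Phi$,
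$$
h_\ell(p,r)\geq\frac1{d}\sum_{s=0}^{d-1}\frac1\ell F(a^{(s)},a^{(s)}+r).
$$
Let $\ell\to\infty$ through multiples of $d$. Cyclic shifts of a product have the same spectral radius, so the right side tends to $d^{-1}\ln\rho(B_\omega)$. For the word named in (a), the corridor with $s=0$ is the one counted by $Z_\ell(p,r,0)$, and Lemma \ref{perron} gives equality.

The formula in (b) follows from (a) and continuity. The corners of $h(\cdot,r)$ are dense, so it is strictly concave and $p(y)$ is unique.

For $0<p<1$, we have $p(y)=p$ exactly when $-y$ lies between the two one-sided derivatives of $h(\cdot,r)$ at $p$. By Theorem \ref{shape}(d), this is an interval of positive length for rational $p$ and a single point for irrational $p$. By Theorem \ref{shape}(c), these intervals cover almost all $y$ with $0<p(y)<1$. Finally, by (a), a word attaining the joint spectral radius has proportion $p(y)$ of ones. This is impossible if $p(y)$ is irrational.
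\end{proof}

\appendix
\section{Details for narrow strips}

Suppose $1\leq w\leq1+\min(p,1-p)$. The corridor counted by $Z_\ell(p,w,\theta)$ has two sites at time $j$ when the fractional part of $jp+\theta$ is at least $2-w$, and one site otherwise. There cannot be two sites at two consecutive times, so each time with two sites contributes a factor $2$. Hence
$$
h(p,w)=(w-1)\ln2.
$$
In this range Theorem \ref{main}(a) is an equality, and $\binom NmQ_{m,n,M}=2^{(2k+1-q)\gcd(m,n)}$.

As $w$ increases to $2$, the rational ratios become singular in order of their denominators. Let $p$ have denominator $q$, and let $w>1$ with $qw\notin\zz$. Two lattice points on the boundary of a strip must then be on the same side, with times differing by a multiple of $q$. Such a strip has $\lfloor qw\rfloor+1$ lattice points in each period. So $(p,w)$ is resonant if and only if $w>2-1/q$. The thresholds are $w=3/2$ for $n/m=1$, $w=5/3$ for $n/m=2$, $w=7/4$ for $n/m=3$, and $w=9/5$ for $n/m=3/2$ and $4$.

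For $p=1/2$ and integer $2w$, $T$ is the adjacency matrix of a chain of $2w$ vertices, so $h(1/2,w)=\ln\big(2\cos(\pi/(2w+1))\big)$. Take $c_*=1$ in Corollary \ref{ldp}(a). The $m$th root of $\Pr(D_{m,n}\leq1/m+1/n)$ then tends to $\cos^2(\pi/6)=0.75$ for $n=m$, but to $\cos^2(\pi/5)\doteq0.6545$ for $n=m+1$.

Finally, the following table illustrates Theorem \ref{main}(a) for $(m,n)=(2,3)$. For $k=5$, the matrix $A$ has rows $(2,5,3)$, $(3,8,5)$ and $(1,3,2)$.

\begin{center}
\begin{tabular}{ccccc}
$k$&$w$&$2\lfloor c\rfloor+1$&$\binom52Q_{2,3,M}$&$e^{5h(2/5,w)}$\\ \hline
2&$1$&1&1&1\\
3&$7/5$&1&4&4\\
4&$9/5$&1&8&8\\
5&$11/5$&3&8&$6+\sqrt{33}$\\ \hline
\end{tabular}
\end{center}

\end{document}
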